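# Revisiting rank preservation in the ensemble Kalman update

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble Kalman filter (EnKF) conditions a sample on data by recombining its members. Raanes et al. [2019] showed that this almost surely preserves the rank of the sample covariance, using an induction over the columns of a degenerate Gaussian matrix. This paper proves their theorem, in full, from the fact that a matrix has finitely many eigenvalues. The simplification comes from treating all of the innovations as one random vector, and varying only its length. The same idea shows (a) that neither Gaussianity nor independence among the perturbations is needed, and (b) that their conjecture on the iterative smoother (EnRML) holds for real-analytic models.

## 1 Introduction

Ensemble Kalman methods seek the solution of an inverse problem in the subspace spanned by a sample. It is well known that the update cannot leave this subspace [e.g. Iglesias et al., 2013]. It is less obvious that the subspace does not shrink, since an unlucky draw of the observation perturbations can make two members coincide. The rank preservation theorem of Raanes et al. [2019, Theorem 2] says that any such loss has probability zero.

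This paper gives a shorter and more elementary proof of that theorem. The complications of the existing proof are listed in section 1.1, and the ideas borrowed here are credited in section 1.2. *Section 2 contains the entire new proof, and can be read on its own.* Section 3 is supplementary. It extends the argument to ensemble randomized maximum likelihood (EnRML), and also treats the other headline result of Raanes et al. [2019], on average sensitivity. The proofs for section 3 are in appendix A.

### 1.1 The existing proof: complications

The original proof appears to be the only one in the literature that covers arbitrary ensembles and models. For the stochastic EnKF, it proceeds by

- (a) rewriting the gain with the Woodbury identity, so as to factor the transform of the anomalies into a positive definite matrix, a random matrix $\mathbf\Upsilon$, and a projector;
- (b) identifying the law of each column of $\mathbf\Upsilon$, a possibly degenerate Gaussian, and the flat that supports it;
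- (c) exchanging the columns of the identity for those of $\mathbf\Upsilon$, one at a time, in an induction;
- (d) comparing dimensions of flats at each exchange, which gives a zero probability thanks to the independence of the columns.

Moreover, the projector in (a) is singular. To pass from the invertibility of $\mathbf\Upsilon$ to the rank of the ensemble, one must therefore also check that the other factors preserve the zero-sum vectors.

None of these steps is needed below. With a different transform matrix, and the origin placed at zero *innovation* rather than zero *perturbation*, the question reduces to counting eigenvalues.

### 1.2 Transforms and generic rank

Writing the stochastic update as a right-multiplication goes back at least to Evensen [2003]. The particular transform used here is the first iterate of the matrix $\mathbf\Omega_i$ of Raanes et al. [2019, section 3.6.4]; see also Evensen et al. [2019]. Raanes et al. use it to compute linearizations, but not in their proof of rank preservation.

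The almost sure full rank of random matrices is a classical topic in statistics [Eaton and Perlman, 1973; Okamoto, 1973; Malley, 1983]. A standard tool is that a non-zero polynomial in several variables vanishes only on a null set, which is usually proven by induction on the number of variables. That lemma could be applied to the determinant of our transform. It is avoided here by another standard device, restriction to lines, which is also what makes section 3.1 possible.

More recently, Del Moral et al. [2026] studied the linear-Gaussian EnKF through non-central Wishart matrices. The non-singularity criterion they quote requires the ensemble to be larger than the state dimension.

## 2 EnKF

### 2.1 Ensemble preliminaries

Let the columns of $\mathbf E\in\mathbb R^{M\times N}$, with $N\ge2$, be the prior ensemble. Let $\boldsymbol y\in\mathbb R^P$ be the observation, and $\mathcal M:\mathbb R^M\to\mathbb R^P$ the model, applied to matrices column by column. All three are arbitrary.

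With $\mathbf 1\in\mathbb R^N$ the vector of ones, right-multiplication by $\mathbf\Pi=\mathbf I_N-\mathbf 1\mathbf 1^{\mathsf T}/N$ subtracts the ensemble mean. The anomalies are thus
$$
\mathbf X=\mathbf E\mathbf\Pi,\qquad \mathbf Y=\mathcal M(\mathbf E)\mathbf\Pi .
$$
The ensemble covariance, $\mathbf X\mathbf X^{\mathsf T}/(N-1)$, has the same column space as $\mathbf X$, denoted $\operatorname{col}(\mathbf X)$.

The perturbation matrix, $\mathbf D\in\mathbb R^{P\times N}$, has independent $\mathcal N(\mathbf 0,\mathbf C_\delta)$ columns, with $\mathbf C_\delta$ invertible. It is drawn independently of $(\mathbf E,\boldsymbol y)$, which are therefore treated as fixed (if they are random, condition on them).

### 2.2 The update

The stochastic EnKF [Burgers et al., 1998] adds to the ensemble the Kalman gain, $\mathbf X\mathbf G$, times the innovations, $\mathbf V$:
$$
\mathbf E^a=\mathbf E+\mathbf X\mathbf G\mathbf V, \tag{1}
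$$
where
$$
\mathbf G=\mathbf Y^{\mathsf T}\big(\mathbf Y\mathbf Y^{\mathsf T}+(N-1)\mathbf C_\delta\big)^{-1},\qquad
\mathbf V=\boldsymbol y\mathbf 1^{\mathsf T}+\mathbf D-\mathcal M(\mathbf E).
$$
Note that $\mathbf G$ is fixed, while $\mathbf V$, being a translate of $\mathbf D$, has a density on $\mathbb R^{P\times N}$.

The deterministic (square-root) EnKF [e.g. Sakov and Oke, 2008] instead prescribes the posterior anomalies, $\mathbf X^a=\mathbf E^a\mathbf\Pi$, as
$$
\mathbf X^a=\mathbf X\big(\mathbf I_N+\tfrac1{N-1}\mathbf Y^{\mathsf T}\mathbf C_\delta^{-1}\mathbf Y\big)^{-1/2}\mathbf Q, \tag{2}
$$
where $\mathbf Q$ is orthogonal and $\mathbf Q\mathbf 1=\mathbf 1$.

### 2.3 Rank preservation

**Theorem 1 (Rank preservation; Raanes et al., 2019).** *For either flavour of the EnKF, $\operatorname{col}(\mathbf X^a)=\operatorname{col}(\mathbf X)$ almost surely (a.s.). In particular, the prior and posterior ensemble covariances a.s. have equal rank.*

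*Proof.* It suffices to write $\mathbf X^a$ as $\mathbf X$ times an a.s. invertible matrix. Equation (2) already has this form. For the stochastic flavour, multiply (1) on the right by $\mathbf\Pi$:
$$
\mathbf X^a=\mathbf X\,(\mathbf I_N+\mathbf G\mathbf V\mathbf\Pi). \tag{3}
$$
Let $B$ be the (closed) set of $\mathbf V\in\mathbb R^{P\times N}$ for which the last factor is singular. A point $t\mathbf U$, with $t>0$, lies in $B$ exactly when $-1/t$ is an eigenvalue of $\mathbf G\mathbf U\mathbf\Pi$. Hence each ray from the origin meets $B$ in at most $N$ points, and so, in polar coordinates,
$$
\operatorname{vol}(B)=\int_{\|\mathbf U\|_F=1}\int_0^\infty 1_B(t\mathbf U)\,t^{PN-1}\,\mathrm dt\,\mathrm d\mathbf U=0 . \tag{4}
$$
Since $\mathbf V$ has a density, it a.s. lies outside $B$. $\square$

### 2.4 Scope of the argument

No condition was placed on the rank of $\mathbf X$ or $\mathbf Y$, or on the relative sizes of $M$, $N$ and $P$. The proof also gives more than was stated.

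- (a) The perturbations only need a joint density. They may be non-Gaussian and mutually dependent. They may also be centred after sampling, since replacing $\mathbf D$ by $\mathbf D\mathbf\Pi$ does not alter (3).
- (b) The formula for $\mathbf G$ was not used, so any matrix that does not depend on $\mathbf D$ will do.
- (c) If the gain $\mathbf X\mathbf G$ is replaced by an arbitrary fixed $\mathbf K$, such as a localized gain, then the rank a.s. does not decrease. Indeed, with $\mathbf X^+$ the pseudo-inverse, $\mathbf X\mathbf X^+\mathbf X^a$ equals the right-hand side of (3) for $\mathbf G=\mathbf X^+\mathbf K$.

On the other hand, "almost surely" cannot be dropped. For the scalar problem with $\mathcal M(x)=x$, $y=0$, $\mathbf C_\delta=2$ and $\mathbf E=[-1,\ 1]$, the draw $\mathbf D=[1,\ -1]$ yields $\mathbf E^a=[0,\ 0]$.

## 3 EnRML

### 3.1 Iterating the update

The Gauss-Newton variant of EnRML [Raanes et al., 2019, Algorithm 1] represents iterate $i$ as $\mathbf E_i=\bar{\boldsymbol x}\mathbf 1^{\mathsf T}+\mathbf X\mathbf W_i$, where $\bar{\boldsymbol x}=\mathbf E\mathbf 1/N$. Starting from $\mathbf W_0=\mathbf I_N$, it computes
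$$
\begin{aligned}
\mathbf Y_i&=\mathcal M(\mathbf E_i)\mathbf W_i^{-1}\mathbf\Pi,\\
\mathbf C_i&=\big(\mathbf Y_i^{\mathsf T}\mathbf C_\delta^{-1}\mathbf Y_i+(N-1)\mathbf I_N\big)^{-1},\\
\mathbf G_i&=\mathbf C_i\mathbf Y_i^{\mathsf T}\mathbf C_\delta^{-1},
\end{aligned} \tag{5}
$$
followed by
$$
\mathbf W_{i+1}=\mathbf W_i+(N-1)\mathbf C_i\,[\mathbf I_N-\mathbf W_i]+\mathbf G_i\,[\mathbf V+\mathcal M(\mathbf E)-\mathcal M(\mathbf E_i)] . \tag{6}
$$

Their Conjecture 1 is that, a.s., each $\mathbf W_i$ is invertible and the rank is preserved. The obstacle to a column-wise argument is that $\mathbf D$ is reused, so that $\mathbf G_i$ depends on all of its columns. Variation along a ray does not rely on independence, and yields the following.

**Theorem 2 (Rank preservation under iteration).** *Suppose $\mathcal M$ is real-analytic on $\mathbb R^M$. Then, a.s., for every $i$, the matrix $\mathbf W_i$ is invertible and $\operatorname{col}(\mathbf E_i\mathbf\Pi)=\operatorname{col}(\mathbf X)$.*

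The proof is in appendix A.1. The theorem covers all polynomial models, including the Runge-Kutta discretization of Lorenz-96 used in the benchmarks of Raanes et al. [2019]. The conjecture for non-analytic models is not settled here.

### 3.2 Average sensitivity

The linearization underlying EnRML is the matrix of regression coefficients, $\bar{\mathbf M}=\mathcal M(\mathbf E)\mathbf X^+$. Theorem 1 of Raanes et al. [2019] relates it to the Jacobian, $\mathcal M'$.

**Theorem 3 (Average sensitivity; Raanes et al., 2019).** *Let the members be independent copies of $\boldsymbol x\sim\mathcal N(\boldsymbol\mu,\mathbf C_x)$, with $\mathbf C_x$ invertible. Suppose that $\mathbb E[\mathcal M'(\boldsymbol x)]$ and the cross-covariance $\mathbf C_{\mathcal M(x),x}$ exist and are finite. Then $\bar{\mathbf M}\to\mathbb E[\mathcal M'(\boldsymbol x)]$ a.s. as $N\to\infty$.*

The original proof is brief, but delegates the main step to Stein's lemma [Stein, 1981; Liu, 1994]. For completeness, appendix A.2 specifies the sense of the derivative and gives a direct proof. No novelty is claimed for it: the integration by parts is classical, and its use for least squares goes back at least to Brillinger [1982].

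## 4 Summary

This paper has given a simpler proof that the EnKF preserves the rank of the ensemble. The transform of the anomalies is the identity plus a term that is linear in the innovations. It is therefore singular at no more than $N$ points of any ray, and hence with probability zero. This replaces the factorization, the degenerate Gaussian laws, the induction and the dimension count of the original proof, and holds under weaker assumptions. Applied to the iterations of EnRML, the same idea establishes the conjectured rank preservation for analytic models.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Fix $\mathbf U$, and set $\mathbf V=t\mathbf U$ for $t\in\mathbb R$. We show by induction that there is an analytic $\mathbf F_i:\mathbb R\to\mathbb R^{N\times N}$, with $\mathbf F_i(0)=\mathbf I_N$, such that $\mathbf W_i$ is defined and equals $\mathbf F_i(t)$ for all but countably many $t$. For $i=0$, take $\mathbf F_0=\mathbf I_N$.

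Suppose the claim holds for $i$. The function $\det\mathbf F_i$ is analytic and equals $1$ at $t=0$, so its zeros are isolated, hence countable. Insert $\mathbf F_i(t)$ for $\mathbf W_i$ in $\mathbf E_i$, (5) and (6). Then $\mathcal M(\mathbf E_i)$ is analytic on $\mathbb R$. By Cramer's rule, the entries of $\mathbf C_i$ and $\mathbf G_i$ are quotients of analytic functions, defined away from the zeros of $\det\mathbf F_i$.

These quotients are bounded. Indeed, $\|\mathbf C_i\|_2\le1/(N-1)$, while the non-zero singular values of $\mathbf G_i\mathbf C_\delta^{1/2}$ have the form $\sigma/(\sigma^2+N-1)\le1$, with $\sigma$ a singular value of $\mathbf C_\delta^{-1/2}\mathbf Y_i$. Near any $t_0$, a quotient that is not identically zero equals $(t-t_0)^k$ times a non-vanishing analytic function, for some integer $k$, and boundedness forces $k\ge0$.

Thus $\mathbf C_i$ and $\mathbf G_i$ extend analytically to $\mathbb R$, and the right-hand side of (6) defines an analytic $\mathbf F_{i+1}$. It equals $\mathbf W_{i+1}$ whenever $\mathbf W_i=\mathbf F_i(t)$ and $\det\mathbf F_i(t)\ne0$. At $t=0$ we have $\mathbf E_i=\mathbf E$, so both square brackets in (6) vanish and $\mathbf F_{i+1}(0)=\mathbf I_N$. This completes the induction.

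Consequently, the set of $\mathbf V$ for which the algorithm ever encounters a singular $\mathbf W_i$ meets each ray in a countable set. It is a Borel set, because each $\mathbf W_i$ is continuous in $\mathbf V$ on the open set where it is defined. As in (4), it has volume zero, and hence probability zero.

It remains to identify the column space. Since $\mathbf Y_i\mathbf 1=\mathbf 0$, equation (5) gives $(N-1)\mathbf 1^{\mathsf T}\mathbf C_i=\mathbf 1^{\mathsf T}$ and $\mathbf 1^{\mathsf T}\mathbf G_i=\mathbf 0$. By (6), $\mathbf 1^{\mathsf T}\mathbf W_i=\mathbf 1^{\mathsf T}$ for all $i$. So $\mathbf W_i$ maps the zero-sum vectors, $\operatorname{col}(\mathbf\Pi)$, into themselves, and onto themselves when it is invertible. Then
$$
\operatorname{col}(\mathbf E_i\mathbf\Pi)=\operatorname{col}(\mathbf X\mathbf W_i\mathbf\Pi)=\operatorname{col}(\mathbf X\mathbf\Pi)=\operatorname{col}(\mathbf X).\qquad\square
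$$

### A.2 Proof of Theorem 3

As in Stein's lemma, writing $\mathcal M'$ presupposes that $\mathcal M$ is locally absolutely continuous on almost every line parallel to a coordinate axis. This holds if $\mathcal M$ is locally Lipschitz. Given the integrability of $\mathcal M'$, it also holds if $\mathcal M$ is everywhere differentiable, because an everywhere differentiable function on a compact interval with an integrable derivative is absolutely continuous [Rudin, 1987, Theorem 7.21].

Let $p$ be the density of $\boldsymbol x$. By assumption, both $\mathcal Mp$ and its Jacobian,
$$
(\mathcal Mp)'=\mathcal M'p-\mathcal M\,(\boldsymbol x-\boldsymbol\mu)^{\mathsf T}\mathbf C_x^{-1}p, \tag{7}
$$
are integrable. On the real line, an integrable, locally absolutely continuous function with an integrable derivative tends to zero at both ends, so its derivative integrates to zero. By Fubini's theorem, each entry of (7) therefore integrates to zero over $\mathbb R^M$, i.e.
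$$
\mathbb E[\mathcal M'(\boldsymbol x)]=\mathbf C_{\mathcal M(x),x}\mathbf C_x^{-1}.
$$
Meanwhile, since $\mathbf X^+=\mathbf X^{\mathsf T}(\mathbf X\mathbf X^{\mathsf T})^+$,
$$
\bar{\mathbf M}=\big[\tfrac1N\mathcal M(\mathbf E)\mathbf X^{\mathsf T}\big]\big[\tfrac1N\mathbf X\mathbf X^{\mathsf T}\big]^+ .
$$
By the strong law of large numbers, the two brackets converge a.s. to $\mathbf C_{\mathcal M(x),x}$ and $\mathbf C_x$. The result follows because inversion is continuous at $\mathbf C_x$. $\square$
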